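# THE WORST-CASE CONVERGENCE RATE OF KRYLOV METHODS FOR NONSYMMETRIC LORENTZ EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every real square matrix has an eigenvector in the complementarity sense over the Lorentz cone. We ask how well this problem can be solved in the Krylov subspace generated by the axis of the cone when the matrix is not symmetric. Over matrices of spectral norm at most one and of arbitrary order, the worst case of the smallest backward error in the $k$th subspace is $(\pi/\sqrt2+o(1))/\ln k$. An Arnoldi-type method attains this rate. No algorithm that only multiplies by the matrix, even a randomized one, has an asymptotically better guarantee independent of the order. If products with the transpose are allowed, the number of products needed for backward error $\varepsilon$ drops from exponential in $1/\varepsilon$ to $\Theta(\varepsilon^{-2})$. For symmetric matrices it is $\Theta(\varepsilon^{-1})$. The results assume exact arithmetic and concern the computation of some Lorentz eigenpair, not necessarily the extreme one.

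**Key words.** Lorentz cone, eigenvalue complementarity problem, Arnoldi process, backward error, matrix-vector complexity

**AMS subject classifications.** 65F15, 65F10, 90C33, 68Q17

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, $n\ge2$, and let

$$\mathbb K^n=\{(\alpha,z)\in\mathbb R\times\mathbb R^{n-1}:\|z\|\le\alpha\}$$

be the Lorentz cone. The *Lorentz eigenvalue problem* asks for $\lambda\in\mathbb R$ and a *Lorentz eigenvector* $x$ such that

$$\mathbb K^n\ni x\perp Ax-\lambda x\in\mathbb K^n,\qquad\|x\|=1.\tag{1.1}$$

For symmetric $A$, Zhang, Shen, Yang, and Júdice [17] compute the smallest such $\lambda$ by a Lanczos method whose starting block contains the axis $e_1$ of the cone. With this choice the projected problem is again of the form (1.1). That observation does not need symmetry, and neither does the solvability of (1.1). Their convergence analysis does need it. We therefore ask: *do the Krylov subspaces generated by the axis contain approximate Lorentz eigenvectors of every matrix, at a rate independent of $n$?*

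We measure accuracy by backward error.

DEFINITION 1.1. *For a unit vector $x\in\mathbb K^n$, let $\eta(A,x)$ be the least $\|E\|$ for which $x$ is a Lorentz eigenvector of $A+E$. Equivalently, by taking $E$ of rank one,*

$$\eta(A,x)=\min\{\|Ax-\lambda x-y\|:\ \lambda\in\mathbb R,\ y\in\mathbb K^n,\ y\perp x\}.\tag{1.2}$$

A negative answer would be plausible. Problem (1.1) leads to shifted nonsymmetric linear systems, and on such systems GMRES can stagnate for $n-1$ steps even when the matrix is orthogonal. The answer is nevertheless positive, and the rate can be determined together with its constant.

THEOREM 1.1. *As $k\to\infty$,*

$$\sup_{n}\ \sup_{\|A\|\le1}\ \min_{\substack{x\in\mathcal K_k(A,e_1)\cap\mathbb K^n\\ \|x\|=1}}\eta(A,x)=\frac{\pi/\sqrt2+o(1)}{\ln k}.$$

The slow rate comes from the absence of the transpose. To make this precise, consider algorithms that access $A$ through adaptively chosen matrix-vector products. They may use randomization and arbitrary measurable computations in exact arithmetic. Call an algorithm *$\varepsilon$-accurate* if, for every $n$ and every $A$ with $\|A\|\le1$, it returns with probability at least $1/2$ a unit vector $x\in\mathbb K^n$ with $\eta(A,x)\le\varepsilon$.

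Let $N_1(\varepsilon)$ be the least worst-case number of products used by an $\varepsilon$-accurate algorithm that multiplies only by $A$. Let $N_2(\varepsilon)$ be the corresponding number when both $A$ and $A^{\rm T}$ are available, and $N_{\rm sym}(\varepsilon)$ the number when the input is restricted to symmetric matrices.

THEOREM 1.2. *There is an absolute constant $C$ such that, for all sufficiently small $\varepsilon>0$,*

$$\exp\Big(\frac{\pi}{\sqrt2\,\varepsilon}-C\varepsilon^{-3/4}\Big)\le N_1(\varepsilon)\le C\varepsilon^{-4}\exp\Big(\frac{\pi}{\sqrt2\,\varepsilon}\Big).\tag{1.3}$$

*Moreover,*

$$N_2(\varepsilon)=\Theta(\varepsilon^{-2}),\qquad N_{\rm sym}(\varepsilon)=\Theta(\varepsilon^{-1}).\tag{1.4}$$

*All three upper bounds are achieved by deterministic algorithms.*

No spectral gap, nondegeneracy, or diagonalizability is assumed. For deterministic algorithms, each lower bound already holds in dimension about twice the bound itself. For randomized algorithms, our proof lets $n$ tend to infinity.

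The Lorentz spectrum of a general matrix was described by Seeger and Torki [14]. Newton-type and enumerative algorithms for (1.1) appear in [1, 5, 10]. We know of no earlier bound independent of $n$ on the number of products for the nonsymmetric problem. For symmetric matrices, the bounds of [17] concern the extreme eigenpair and depend on a gap and a condition number. Carmon and Duchi [3] give gap-free Krylov bounds for the associated trust-region subproblem.

The closest nonsymmetric algorithm is that of Anagnostides, Panageas, and Yan [2] for affine variational inequalities on a Euclidean ball. It bisects on a multiplier and uses exact linear solves and null vectors. Our reduction in section 2 is of the same kind. The difficulty here is that those two operations cannot be carried out with a number of products independent of $n$. Without the transpose, even a constant relative residual for an orthogonal linear system requires $n/2$ products, as shown by Dereziński, Epperly, and Meyer [7]. Further limitations of transpose-free computation are given in [11].

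Our main tool for Theorem 1.1 is a GMRES bound whose hypothesis concerns the pseudospectra of the rectangular Arnoldi matrix along a real interval. These pseudospectra were used in [16] to approximate those of the full matrix, and in [9] to estimate GMRES convergence. Potential theory is a classical tool for Krylov methods [8]. We apply it to a function that is not harmonic but whose Laplacian is controlled by the Arnoldi matrix.

Section 2 reduces (1.1) to shifted linear systems. Section 3 presents two algorithms, section 4 analyzes them, and section 5 proves the lower bounds. Section 6 contains final remarks.

**Notation.** Norms of vectors and matrices are Euclidean and spectral, except for the Frobenius norm $\|\cdot\|_F$. We write $\mathcal K_k(A,v)=\operatorname{span}(v,Av,\dots,A^{k-1}v)$. The $j$th entry of $x$ is $x(j)$, the pseudoinverse of $M$ is $M^\dagger$, and $\oplus$ forms block diagonal matrices.

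## 2. Reducing the problem to shifted linear systems

### 2.1. Preliminary results

By (1.2), $|\eta(A,x)-\eta(B,x)|\le\|A-B\|$. Also, $\eta(A,\cdot)$ is lower semicontinuous, because the constraints in (1.2) are closed in $(x,\lambda,y)$ and a minimizer satisfies $\lambda^2+\|y\|^2\le\|A\|^2$.

Partition

$$A=\begin{bmatrix}a&f^{\rm T}\\ g&H\end{bmatrix},$$

and for $\mu\in\mathbb R$ and $s\in\mathbb R^{n-1}$ set

$$d(\mu,s)=a+f^{\rm T}s-\mu,\qquad r(\mu,s)=g+(H-\mu I)s.$$

Thus $(A-\mu I)(1,s)=(d,r)$. The unit vectors of $\mathbb K^n$ are

$$x_s=\frac{(1,s)}{\sqrt{1+\|s\|^2}},\qquad\|s\|\le1.$$

The following lemma is a backward error version of the description of Lorentz eigenpairs in [14].

LEMMA 2.1. *We have*

$$(1+\|s\|^2)\,\eta(A,x_s)^2=\begin{cases}\min_\mu\big(d(\mu,s)^2+\|r(\mu,s)\|^2\big),&\|s\|<1,\\[2pt] \min_\mu\big(\min\{d(\mu,s),0\}^2+\|r(\mu,s)\|^2\big),&\|s\|=1.\end{cases}$$

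*Proof.* If $\|s\|<1$, the only admissible $y$ in (1.2) is zero. If $\|s\|=1$, the admissible vectors are $y=t(1,-s)/\sqrt2$ with $t\ge0$. Putting $\mu=\lambda-t$ gives $\sqrt2(Ax_s-\lambda x_s-y)=(d-2t,r)$. Now minimize over $t\ge0$. ∎

### 2.2. The basic computational step

Consider the open convex set

$$\mathcal D=\{(\mu,s):\|s\|<1,\ d(\mu,s)>0\}.$$

If $\|A\|\le1$, then $\mu<2$ on $\mathcal D$. On $\partial\mathcal D$ we have $\|s\|\le1$ and $d\ge0$, with equality in at least one of the two. Lemma 2.1 therefore gives

$$\eta(A,x_s)\le\frac{\|r(\mu,s)\|}{\sqrt{1+\|s\|^2}}\qquad\text{for }(\mu,s)\in\partial\mathcal D.\tag{2.1}$$

The boundary can be reached along an approximate null vector, as in the hard case of the trust-region subproblem [12].

LEMMA 2.2. *Let $(\mu,s)\in\overline{\mathcal D}$, and let $v$ be a unit vector with $\|(H-\mu I)v\|\le\delta$. Choose the sign of $v$ so that $s^{\rm T}v\ge0$. Let $\tau\ge0$ be minimal with $(\mu,s+\tau v)\notin\mathcal D$, and put $s'=s+\tau v$. Then*

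$$\eta(A,x_{s'})\le\|r(\mu,s)\|+\delta/\sqrt2.$$

*Proof.* We have $(\mu,s')\in\partial\mathcal D$, $\tau\le\|s'\|\le1$, and $\|r(\mu,s')\|\le\|r(\mu,s)\|+\tau\delta$. Apply (2.1) and $\tau/\sqrt{1+\tau^2}\le1/\sqrt2$. ∎

We call $x_{s'}$ the *completion of $(\mu,s)$ along $v$*.

*Remark 2.1.* These facts recover the known solvability of (1.1). Follow $s=-(H-\mu I)^{-1}g$ as $\mu$ increases from $-\infty$. If the pair $(\mu,s)$ reaches $\partial\mathcal D$, use (2.1). Otherwise it stays in $\mathcal D$ until $\mu$ reaches a real eigenvalue of $H$. Then take a limit point and use Lemma 2.2 with $\delta=0$.

## 3. Krylov methods for the nonsymmetric problem

In this section and the next, $\|A\|\le1$. We also assume $g\ne0$, since otherwise $e_1$ solves (1.1).

### 3.1. An Arnoldi-type method

The last $n-1$ entries of $A(\alpha,s)$ are $\alpha g+Hs$. By induction,

$$\mathcal K_{k+1}(A,e_1)=\mathbb R\times\mathcal K_k(H,g),$$

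as in [17, Theorem 3.1]. Hence $k+1$ products with $A$ determine $a$, $g$, $f^{\rm T}Q_k$, and the Arnoldi relation

$$HQ_k=Q_{k+1}\underline H_k,\qquad Q_k=[q_1,\dots,q_k],\qquad q_1=g/\|g\|.$$

Here the $q_j$ are orthonormal and $\underline H_k\in\mathbb R^{(k+1)\times k}$ is upper Hessenberg.

If the process breaks down at step $j\le k$, then $Q=1\oplus Q_j$ satisfies $AQ=QT$ with $T=Q^{\rm T}AQ$. Since $Q$ maps $\mathbb K^{j+1}$ isometrically into $\mathbb K^n$, any Lorentz eigenvector of $T$ gives an exact one of $A$.

Otherwise, let $\underline I$ be $I_k$ with a zero row appended, and define

$$M(\zeta)=\underline H_k-\zeta\underline I,\qquad\sigma(\zeta)=\sigma_{\min}(M(\zeta)),\qquad\zeta\in\mathbb C.$$

The subdiagonal entries of $\underline H_k$ are nonzero, so $\sigma$ is positive. It is also $1$-Lipschitz and satisfies $\sigma(\zeta)\ge|\zeta|-1$. For real $\mu$, the GMRES solution of $(H-\mu I)s=-g$ and its residual norm are

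$$s(\mu)=-\|g\|Q_kM(\mu)^\dagger e_1,\qquad\rho(\mu)=\|r(\mu,s(\mu))\|.$$

Both depend continuously on $\mu$.

**Algorithm 3.1** (transpose-free method). *Input:* $A$, $k$, and $\delta>0$.

1. Run $k$ Arnoldi steps. On breakdown, return an exact Lorentz eigenvector as above.
2. Find the least real $\mu_*$ such that $(\mu_*,s(\mu_*))\notin\mathcal D$ or $\sigma(\mu_*)\le\delta$.
3. In the first case, return $x_{s(\mu_*)}$. Otherwise return the completion of $(\mu_*,s(\mu_*))$ along $Q_ky$, where $y$ is a real unit right singular vector of $M(\mu_*)$ for $\sigma(\mu_*)$.

The conditions in step 2 define a closed set of real numbers that contains $2$. It is bounded below because $s(\mu)\to0$ and $\sigma(\mu)\to\infty$ as $\mu\to-\infty$. Thus $\mu_*$ exists. Steps 2 and 3 require no further products with $A$, and the output lies in $\mathcal K_{k+1}(A,e_1)$.

### 3.2. A method that uses the transpose

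The second method replaces GMRES by a polynomial filter for the normal equations. For an odd integer $k\ge7$, let $\mathscr T_k$ be the Chebyshev polynomial of the first kind, and set

$$\delta^2=\frac{48}{k^2-1},\qquad\chi(t)=\left(\frac{\mathscr T_k(\sqrt t/4)}{k\sqrt t/4}\right)^2,\qquad\psi(t)=\frac{1-\chi(t)}t.\tag{3.1}$$

The function $\chi$ is a rescaled Fejér kernel. Both $\chi$ and $\psi$ are polynomials, of degrees $k-1$ and $k-2$. For $j\ge0$ put

$$\mu_j=-3+j\delta/4,\qquad M_j=H-\mu_jI,$$

$$s_j=-M_j^{\rm T}\psi(M_jM_j^{\rm T})g,\qquad r_j=r(\mu_j,s_j)=\chi(M_jM_j^{\rm T})g.$$

A large residual $r_j$ will turn out to be an approximate *left* null vector of $M_j$, whereas Lemma 2.2 needs a right one. The algorithm carries the left vector toward smaller shifts. This cannot continue down to $\mu_0$, and the step at which it fails produces the right vector.

**Algorithm 3.2** (two-sweep method). *Input:* $A$ and an odd $k\ge7$.

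1. Compute $s_j,r_j$ for $j=0,1,\dots$ up to the first index $J$ with $\|r_J\|>2\delta\|s_J\|$ or $(\mu_J,s_J)\notin\mathcal D$.
2. If $\|r_J\|\le2\delta\|s_J\|$, find $(\mu,s)\in\partial\mathcal D$ on the segment from $(\mu_{J-1},s_{J-1})$ to $(\mu_J,s_J)$, and return $x_s$.
3. Otherwise set $u=r_J/\|r_J\|$. For $i=J,J-1,\dots$:
   - compute $w=\chi(M_iM_i^{\rm T})u$ and $v=M_i^{\rm T}w$;
   - if $\|v\|\ge\delta\|w\|/4$, return the completion of $(\mu_{i-1},s_{i-1})$ along $v/\|v\|$;
   - otherwise replace $u$ by $w/\|w\|$.

For symmetric $A$, replace the loop in step 3 by the completion of $(\mu_{J-1},s_{J-1})$ along $u$.

## 4. Convergence analysis

### 4.1. The Arnoldi-type method

Suppose there is no breakdown. Let $p_0=1,p_1,\dots,p_k$ be the Arnoldi polynomials, so that $q_{j+1}=p_j(H)q_1$. Put

$$p(\zeta)=(p_0(\zeta),\dots,p_k(\zeta))^{\rm T},\qquad F(\zeta)=\ln\|p(\zeta)\|.$$

The Arnoldi recurrence says that $M(\zeta)^{\rm T}p(\zeta)=0$. For real $\mu$, the vector $p(\mu)$ therefore spans the orthogonal complement of the range of $M(\mu)$. This gives the standard formula

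$$\rho(\mu)=\|g\|/\|p(\mu)\|\le e^{-F(\mu)}.\tag{4.1}$$

Up to normalization, the Laplacian $\Delta F$ is the curvature of the kernel bundle of $M(\zeta)^{\rm T}$, in the sense of Cowen and Douglas [6]. We need only the following elementary bounds.

LEMMA 4.1. *For all $\zeta\in\mathbb C$,*

$$F(\zeta)\ge\max\{0,k\ln|\zeta|\},\qquad\Delta F(\zeta)\le2/\sigma(\zeta)^2.$$

*Proof.* Since $p_0=1$, the function $F$ is smooth and nonnegative. Write $\zeta^k=\sum_jc_jp_j(\zeta)$. Then $\|c\|=\|H^kq_1\|\le1$, so $|\zeta|^k\le\|p(\zeta)\|$.

Let $w$ be the component of $p'$ orthogonal to $p$ in $\mathbb C^{k+1}$. Direct differentiation gives

$$\Delta F=2\,\frac{\|p\|^2\|p'\|^2-|p^*p'|^2}{\|p\|^4}=2\,\frac{\|w\|^2}{\|p\|^2}.$$

Differentiating $M^{\rm T}p=0$ gives $M^{\rm T}w=M^{\rm T}p'=\underline I^{\rm T}p$. The vector $w$ is orthogonal to $\ker M^{\rm T}=\operatorname{span}(p)$. Hence $\sigma\|w\|\le\|M^{\rm T}w\|\le\|p\|$. ∎

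The function $F$ is large outside the unit disk. The next theorem shows that a fraction of this size survives along any interval on which $\sigma$ is not small.

THEOREM 4.1. *Let $0<\delta\le1/10$ and*

$$k\ge4000\,\delta^{-4}e^{\pi/\delta}.\tag{4.2}$$

*If $\mu\le1+\delta$ and $\sigma(t)\ge\delta$ for all real $t\le\mu$, then $\rho(\mu)\le e^{-1/\delta^2}\le\delta^2$.*

*Proof.* Put $t_0=-1-\delta$. If $\mu\le t_0$, then $F(\mu)\ge k\ln(1+\delta)\ge\delta^{-2}$, and (4.1) applies. Assume $\mu>t_0$, and set

$$b=\delta^2/2,\qquad h=\delta-\delta^2,\qquad\omega=\frac{\pi}{2h},\qquad L=\mu+b-t_0.$$

Every point of the rectangle

$$R=\{\xi+i\upsilon:\ t_0\le\xi\le\mu+b,\ |\upsilon|\le h\}$$

is within $h+b$ of $[t_0,\mu]$. Hence $\sigma\ge\delta-h-b=b$ on $R$. By Lemma 4.1, the function

$$G(\xi+i\upsilon)=F(\xi+i\upsilon)+\frac{h^2-\upsilon^2}{b^2}$$

is superharmonic and nonnegative on $R$. On the left side of $R$ it is at least $k\ln(1+\delta)$. The harmonic function

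$$k\ln(1+\delta)\cos(\omega\upsilon)\,\frac{\sinh(\omega(\mu+b-\xi))}{\sinh(\omega L)}$$

is at most $k\ln(1+\delta)$ on that side and vanishes on the other three. By the minimum principle it is at most $G$ throughout $R$. Evaluating at $\mu$ gives

$$F(\mu)\ge k\ln(1+\delta)\frac{\sinh(\omega b)}{\sinh(\omega L)}-\frac4{\delta^2}.$$

We have $\ln(1+\delta)\ge0.95\,\delta$ and $\sinh(\omega b)\ge\pi\delta/4$. Also,

$$\omega L\le\frac\pi\delta\cdot\frac{1+\delta+\delta^2/4}{1-\delta}\le\frac\pi\delta+\frac{9\pi}4,$$

so $\sinh(\omega L)\le588\,e^{\pi/\delta}$. Therefore

$$F(\mu)\ge\frac{k\delta^2e^{-\pi/\delta}}{800}-\frac4{\delta^2}\ge\frac1{\delta^2},$$

and (4.1) finishes the proof. ∎

THEOREM 4.2. *If $\|A\|\le1$, $0<\delta\le1/10$, and (4.2) holds, then the output $x$ of Algorithm 3.1 satisfies $\eta(A,x)\le\delta/\sqrt2+\delta^2$.*

*Proof.* Breakdown gives an exact solution, so assume there is none. By continuity, $\sigma(\mu)\ge\delta$ and $(\mu,s(\mu))\in\overline{\mathcal D}$ for all $\mu\le\mu_*$.

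Suppose that $\mu_*\ge1+\delta$. Take $\mu=1+\delta$, $s=s(\mu)$, and $z=(1,s)$. By Theorem 4.1,

$$z^{\rm T}(A-\mu I)z=d(\mu,s)+s^{\rm T}r(\mu,s)\ge-\delta^2.$$

Since $\|A\|\le1$, the left side is at most $-\delta\|z\|^2\le-\delta$, a contradiction.

Thus $\mu_*<1+\delta$, and Theorem 4.1 gives $\rho(\mu_*)\le\delta^2$. Apply (2.1) or Lemma 2.2, according to the case in step 3. ∎

### 4.2. The two-sweep method

LEMMA 4.2. *With the notation (3.1), for $0\le t\le16$,*

$$1-\frac t{\delta^2}\le\chi(t)\le\frac1{1+t/\delta^2}.$$

*Consequently, $0\le\chi(t)\le\delta^2\psi(t)$ and $\sqrt t\,\chi(t)\le\delta/2$.*

*Proof.* For $t=16\sin^2\theta$ we have $\chi(t)=(\sin k\theta/(k\sin\theta))^2$. Hence

$$\chi(t)=\prod_{j=1}^{(k-1)/2}(1-t/t_j)^2,\qquad t_j=16\sin^2(j\pi/k).$$

Expansion at $\theta=0$ shows that $2\sum_jt_j^{-1}=(k^2-1)/48=\delta^{-2}$.

For $t\le t_1$, the product lies between $1-t/\delta^2$ and $e^{-t/\delta^2}$, which gives both bounds. For $t\ge t_1$, we have $t/\delta^2\ge2$. The lower bound is then trivial, and

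$$\chi(t)\le\frac{16}{k^2t}\le\frac{\delta^2}{3t}\le\frac1{1+t/\delta^2}.$$

The two consequences follow from the upper bound. ∎

THEOREM 4.3. *If $\|A\|\le1$, Algorithm 3.2 returns $x$ with $\eta(A,x)\le7\delta$ after $O(k^2)$ products with $A$ and $A^{\rm T}$. For symmetric $A$, its symmetric variant achieves the same bound with $2k-1$ products.*

*Proof.* Since $\mu<2$ on $\mathcal D$, step 1 stops with $J=O(k)$ and $\mu_J\le3$. Thus $\|M_j\|\le4$ for $j\le J$. We have $M_j^{\rm T}r_j=\chi(M_j^{\rm T}M_j)M_j^{\rm T}g$ and $s_j=-\psi(M_j^{\rm T}M_j)M_j^{\rm T}g$, so Lemma 4.2 gives $\|M_j^{\rm T}r_j\|\le\delta^2\|s_j\|$. In particular,

$$\|r_j\|>2\delta\|s_j\|\quad\Longrightarrow\quad\|M_j^{\rm T}r_j\|\le\tfrac\delta2\|r_j\|.\tag{4.3}$$

As $\sigma_{\min}(M_0)\ge2$ and $\delta\le1$, the premise of (4.3) fails for $j=0$. Moreover, $s_0=-M_0^{-1}(I-\chi(M_0M_0^{\rm T}))g$ has norm at most $1/2$, so $(\mu_0,s_0)\in\mathcal D$. Hence $J\ge1$, and

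$$(\mu_j,s_j)\in\mathcal D,\qquad\|r_j\|\le2\delta\qquad(0\le j<J).\tag{4.4}$$

Suppose the algorithm stops in step 2, with $(\mu,s)=(1-\theta)(\mu_{J-1},s_{J-1})+\theta(\mu_J,s_J)$. Then

$$r(\mu,s)=(1-\theta)r_{J-1}+\theta r_J+\theta(1-\theta)\tfrac\delta4(s_J-s_{J-1}).$$

Both $s$ and $s_{J-1}$ lie in the unit ball, so $\theta\|s_J\|\le2$ and $\theta\|s_J-s_{J-1}\|\le2$. Thus $\|r(\mu,s)\|\le2\delta+4\delta+\delta/2$, and (2.1) applies.

In step 3, each pass begins with a unit vector $u$ satisfying $\|M_i^{\rm T}u\|\le\delta/2$. For $i=J$ this is (4.3). It is preserved because an update occurs only when $\|M_i^{\rm T}w\|<\delta\|w\|/4$, and $\|M_{i-1}-M_i\|=\delta/4$. It cannot hold for $i=0$, so the loop stops at some $i\ge1$.

In each pass, Lemma 4.2 gives

$$\|w\|\ge u^{\rm T}w\ge1-\|M_i^{\rm T}u\|^2/\delta^2\ge3/4,$$

$$\|M_iv\|=\|M_i\chi(M_i^{\rm T}M_i)M_i^{\rm T}u\|\le\delta^2/4.$$

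At termination $\|v\|\ge3\delta/16$, and so

$$\|M_{i-1}v\|/\|v\|\le4\delta/3+\delta/4<2\delta.$$

Lemma 2.2 and (4.4) give $\eta(A,x)\le(2+\sqrt2)\delta$. Each sweep has $O(k)$ passes, and each pass uses $O(k)$ products.

If $A$ is symmetric, (4.3) gives $\|M_{J-1}u\|\le3\delta/4$, so Lemma 2.2 applies at once. All $s_j$ and $r_j$ are then known polynomials in $H$ of degree at most $2k-2$ applied to $g$, and $f=g$. Hence $2k-1$ products determine all the required quantities. ∎

## 5. Lower bounds

### 5.1. From resistant matrices to arbitrary algorithms

DEFINITION 5.1. *A matrix $T$ of order $m+1$ is $\varepsilon_0$-resistant if $\|T\|\le1$ and $\eta(T\oplus1,x)\ge\varepsilon_0$ for every unit vector $x\in\mathbb K^{m+2}$ with $x(m+1)=0$.*

In the next lemma and its applications, $a,f,g,H,d,r$ refer to $T$.

LEMMA 5.1. *Let $\|T\|\le1$, $\delta>0$, $0\le\kappa<1$, and $\beta=\delta(1-\kappa)$. Let $b$ satisfy $a+\|f\|+\beta\le b\le1-\delta$. Suppose that every $s\in\mathbb R^m$ with $s(m)=0$ satisfies*

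(a) *$d(\mu,s)^2+\|r(\mu,s)\|^2\ge\beta^2$ for all real $\mu$;*

(b) *$\|r(\mu,s)\|\ge\delta(\|s\|-\kappa)$ for all $\mu\le b$.*

*Then $T$ is $(\beta/\sqrt2)$-resistant.*

*Proof.* Apply Lemma 2.1 to $T\oplus1$ and the vector $(s,t)$, where $s(m)=0$. The value of $d$ is unchanged, and the residual is $(r(\mu,s),(1-\mu)t)$. For $\|(s,t)\|<1$, use (a).

Let $\|(s,t)\|=1$. If $\mu\ge b$, then $d\le-\beta$. If $\mu\le b$, the residual has norm at least

$$\delta\sqrt{\max\{\|s\|-\kappa,0\}^2+t^2}\ge\delta(1-\kappa)=\beta.\qquad∎$$

The deterministic part of the next proposition is the resisting oracle argument of Nemirovsky [13]. The randomized part combines a random rotation, as in [4], with Gaussian noise and likelihood ratios, as in [15].

PROPOSITION 5.1. *Let $T$ be $\varepsilon_0$-resistant of order $m+1$, and let $\varepsilon<\varepsilon_0$.*

(i) *If $T$ is upper Hessenberg, then $N_1(\varepsilon)\ge m$.*

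(ii) *If $T$ is tridiagonal, then $N_2(\varepsilon)\ge m$.*

(iii) *If $T$ is symmetric and tridiagonal, then $N_{\rm sym}(\varepsilon)\ge m$.*

*For deterministic algorithms, these bounds hold in each dimension $n\ge2m+1$.*

*Proof.* Consider an algorithm with $m-1$ queries $v_1,\dots,v_{m-1}$, and denote its output by $v_m$. In cases (ii) and (iii), let each query return the products with both the matrix and its transpose. By linearity, we may assume that the queries are orthonormal.

For orthonormal vectors $u_1=e_1,u_2,\dots,u_{m+1}$, define

$$A_t=I+\sum_{i,j\le t+1}(T-I)_{ij}u_iu_j^{\rm T}\quad(1\le t\le m),\qquad A=A_m.$$

Then $A$ is orthogonally similar to $T\oplus I$ by a matrix fixing $e_1$. By Lemma 2.1, $\eta(A,x)=\eta(T\oplus1,\tilde x)$, where $\tilde x$ consists of the numbers $u_j^{\rm T}x$ followed by the norm of the remaining component of $x$.

Let $P_t$ be the orthogonal projector onto $\operatorname{span}(u_{t+1},\dots,u_{m+1})$. The Hessenberg form gives $A-A_t=(A-A_t)P_t$, so

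$$\|(A-A_t)v\|\le4\|P_tv\|.\tag{5.1}$$

For tridiagonal $T$, the same bound holds for $(A-A_t)^{\rm T}$.

*Deterministic algorithms.* After seeing $v_t$, choose $u_{t+1}$ orthogonal to $u_1,\dots,u_t,v_1,\dots,v_t$, and answer with $A_t$ if $t<m$. This is possible for $n\ge2m+1$. By (5.1), all answers agree with the final matrix $A$. Since $u_{m+1}^{\rm T}v_m=0$, we get $\eta(A,v_m)\ge\varepsilon_0$.

*Randomized algorithms.* Suppose the algorithm is $\varepsilon$-accurate. Fix $\tau>0$ with $\varepsilon'=(1+3\tau)\varepsilon+3\tau<\varepsilon_0$. By lower semicontinuity, the set of unit vectors $\tilde x\in\mathbb K^{m+2}$ with $\eta(T\oplus1,\tilde x)\le\varepsilon'$ is compact. By resistance, there is $\vartheta>0$, independent of $n$, such that $|\tilde x(m+1)|\ge\vartheta$ on this set.

Choose $u_2,\dots,u_{m+1}$ as a uniformly random orthonormal frame in $e_1^\perp$. Let $G$ be an independent standard Gaussian element, for the Frobenius inner product, of the space of all $n\times n$ matrices. In case (iii), use the space of symmetric matrices. Run the algorithm on

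$$\frac{A+\tau G/\sqrt n}{1+3\tau},$$

extending it arbitrarily to inputs of norm greater than one. With probability tending to one, $\|G\|\le3\sqrt n$. In that event the input has norm at most one, and success implies $\eta(A,v_m)\le\varepsilon'$. Therefore the law $\mathbb P$ of this experiment satisfies

$$\mathbb P(|u_{m+1}^{\rm T}v_m|\ge\vartheta)\ge1/2-o(1)\qquad(n\to\infty).\tag{5.2}$$

We show that this probability in fact tends to zero.

Put $R_t=I-\sum_{i\le t}v_iv_i^{\rm T}$. Define $\Pi_tX=Xv_tv_t^{\rm T}$ in case (i), and $\Pi_tX=R_{t-1}XR_{t-1}-R_tXR_t$ in the other cases. The $\Pi_t$ are mutually orthogonal projectors on the matrix space. The new information at step $t$ is equivalent to

$$Z_t=\Pi_t(A+\tau G/\sqrt n).$$

Let $\mathcal F_t$ be generated by the algorithm's random seed, all the $u_j$, and $Z_1,\dots,Z_t$. The projector $\Pi_t$ is $\mathcal F_{t-1}$-measurable and orthogonal to its predecessors. Hence, given $\mathcal F_{t-1}$, the matrix $\Pi_tG$ is standard Gaussian on the range of $\Pi_t$.

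Let $\mathbb Q$ be the law of the experiment in which $A$ is replaced by $A_t$ in the definition of $Z_t$. Under $\mathbb Q$, the vector $v_t$ depends only on the seed, $G$, and $u_1,\dots,u_t$. Consequently,

$$\mathbb E_{\mathbb Q}\|P_tv_t\|^2\le\frac m{n-m}\qquad(1\le t\le m).\tag{5.3}$$

Let $L_t=d\mathbb P/d\mathbb Q$ on $\mathcal F_t$. Then $L_0=1$, and under $\mathbb P$,

$$\ln L_t-\ln L_{t-1}=\nu_t\xi_t+\tfrac12\nu_t^2,$$

where $\xi_t$ is standard normal and, by (5.1),

$$\nu_t=\frac{\sqrt n}\tau\|\Pi_t(A-A_t)\|_F\le\frac{8\sqrt n}\tau\|P_tv_t\|.$$

For every event $\mathcal E\in\mathcal F_t$ and every $K>0$,

$$\mathbb P(\mathcal E)\le K\,\mathbb Q(\mathcal E)+\mathbb P(L_t>K).\tag{5.4}$$

Suppose that $L_{t-1}$ is bounded in $\mathbb P$-probability as $n\to\infty$. The variable $\nu_t$ is $\mathcal F_{t-1}$-measurable, and by (5.3) it is bounded in $\mathbb Q$-probability. By (5.4), it is bounded in $\mathbb P$-probability, and hence so is $L_t$. By induction, $L_{m-1}$ is bounded in $\mathbb P$-probability.

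The event in (5.2) belongs to $\mathcal F_{m-1}$, and its $\mathbb Q$-probability tends to zero by (5.3). By (5.4), so does its $\mathbb P$-probability. This contradicts (5.2). ∎

### 5.2. A matrix with a narrow spectral channel

The proof of Theorem 4.1 suggests the extremal example. Its spectral measure lines a channel of half-width $\delta$ and length almost $2$. The shift at which a linear system must be solved lies in a small chamber at the far end.

PROPOSITION 5.2. *For sufficiently small $\delta>0$, put*

$$D=\delta^{1/4},\qquad\ell=1-4D,\qquad m=\Big\lfloor\frac\delta3\exp\frac{\pi(1-\delta)\ell}\delta\Big\rfloor.$$

*There is an upper Hessenberg matrix of order $m+1$ that is $\big(\delta(1-15D)/\sqrt2\big)$-resistant.*

*Proof.* In $\mathbb C=\mathbb R^2$, let $\Omega$ be the union of the channel $[-\ell,\ell]\times[-\delta,\delta]$ and the chamber $[\ell,\ell+2D]\times[-D,D]$. Let $\Gamma_0=\{-\ell\}\times(-\delta,\delta)$ be the mouth of the channel, and put $\Gamma=\partial\Omega\setminus\Gamma_0$. The curve $\Gamma$ has length at most $4$ and lies in the disk $|\zeta|\le1-D$.

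Norms of functions below refer to the inner product $\int_\Gamma\varphi_1\overline{\varphi_2}\,|d\zeta|$. By symmetry, this inner product is real on real polynomials. Identify $\mathbb R^m$ with the real polynomials of degree less than $m$, using the orthonormal basis ordered by degree.

Let $H$ be the compression of multiplication by $\zeta$ to this space. Let $g$ be the constant polynomial $\gamma=5\delta/D$, and put $a=\ell+D$ and $f=0$. The resulting matrix $T$ is upper Hessenberg, and $\|T\|\le1-D+2\gamma\le1$. If $s(m)=0$, then

$$r(\mu,s)(\zeta)=\gamma+(\zeta-\mu)s(\zeta).\tag{5.5}$$

We verify Lemma 5.1 with $\kappa=15D$ and $b=a+D/2$. The inequalities $a+\beta\le b\le1-\delta$ hold for small $\delta$.

*Condition (b).* Let $\mu\le b$. Then $|\zeta-\mu|\ge\delta$ on $\Gamma$. In the integral $\int_\Gamma|\zeta-\mu|^{-2}|d\zeta|$, the channel walls contribute at most $2\pi/\delta$. The two left walls of the chamber contribute at most $2/\delta$, and its other walls at most $4\pi/D$. The total is at most $9/\delta$ for small $\delta$. By (5.5),

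$$\|r(\mu,s)\|\ge\delta\Big\|s+\frac\gamma{\zeta-\mu}\Big\|\ge\delta\Big(\|s\|-\frac{3\gamma}{\sqrt\delta}\Big)=\delta(\|s\|-15D).$$

*Condition (a).* If $|\mu-a|\ge D/2$, then $|d(\mu,s)|\ge\delta$. For the remaining $\mu$, we claim that every polynomial $\varphi$ of degree at most $m$ satisfies

$$|\varphi(\mu)|\le5\|\varphi\|/D.\tag{5.6}$$

The polynomial (5.5) takes the value $\gamma$ at $\mu$, so (5.6) gives $\|r(\mu,s)\|\ge\gamma D/5=\delta$. It remains to prove (5.6).

We first bound $\varphi$ on the mouth. Parametrize the upper channel wall by $\zeta=i\delta+\ell t$, $-1\le t\le1$. Points of $\Gamma_0$ correspond to complex $t$ with $|t|\le2$. There, Laplace's formula for the Legendre polynomials,

$$\mathscr P_j(t)=\frac1\pi\int_0^\pi\big(t+\sqrt{t^2-1}\cos\theta\big)^j\,d\theta,$$

gives $|\mathscr P_j(t)|\le5^j$. The functions $\sqrt{(2j+1)/(2\ell)}\,\mathscr P_j$ are orthonormal on the wall, and $2\ell\ge1$. Expanding $\varphi$ in them yields

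$$|\varphi(\zeta)|\le(m+1)5^m\|\varphi\|\le e^{3m}\|\varphi\|\qquad(\zeta\in\Gamma_0).$$

We cancel this growth with the entire function

$$W(\zeta)=\exp\Big(-\frac{3m}\delta e^{-\omega(\zeta+\ell)}\Big),\qquad\omega=\frac{\pi(1-\delta)}{2\delta}.$$

In the channel, $\cos(\omega\operatorname{Im}\zeta)\ge\sin(\pi\delta/2)\ge\delta$. Hence $|W|\le1$ in the channel and $|W|\le e^{-3m}$ on $\Gamma_0$. The choice of $m$ gives $(3m/\delta)e^{-2\omega\ell}\le1$, so $e^{-1}\le|W|\le e$ in the chamber.

The point $\mu$ lies in the chamber, at distance at least $D/2$ from $\partial\Omega$. Cauchy's formula for $\varphi W$ now gives

$$\frac{|\varphi(\mu)|}e\le\frac1{\pi D}\Big(e\int_\Gamma|\varphi|\,|d\zeta|+2\delta\|\varphi\|\Big)\le\frac{2e+2\delta}{\pi D}\|\varphi\|.$$

For $\delta\le1/10$ this implies (5.6). ∎

### 5.3. Two tridiagonal matrices

The remaining examples are built from a modified creation operator of the harmonic oscillator. The estimates are the commutator argument behind the uncertainty principle.

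PROPOSITION 5.3. *Let $m\ge4$. Define $S\in\mathbb R^{(m+1)\times(m+1)}$ by*

$$Se_j=\sqrt{(j-3/4)/m}\;e_{j+1}\quad(1\le j\le m),\qquad Se_{m+1}=0.$$

*Then $S$ is $(8m)^{-1/2}$-resistant, and $X=(S+S^{\rm T})/2$ is $(16\sqrt2\,m)^{-1}$-resistant.*

*Proof.* Both matrices have norm at most one. Let $\hat S$ be $S$ without its first row and column. The commutators $C=S^{\rm T}S-SS^{\rm T}$ and $\hat C=\hat S^{\rm T}\hat S-\hat S\hat S^{\rm T}$ are diagonal. Apart from their last entries, their diagonals are $(1/4,1,\dots,1)/m$ and $(5/4,1,\dots,1)/m$. Thus, for $s(m)=0$ and $z=(1,s)$,

$$z^{\rm T}Cz\ge\frac{\|z\|^2}{4m},\qquad s^{\rm T}\hat Cs\ge\frac{\|s\|^2}m.$$

For $T=S$, we have

$$\|(S-\mu I)z\|^2=\|(S-\mu I)^{\rm T}z\|^2+z^{\rm T}Cz\ge\frac1{4m}.$$

Likewise $\|(\hat S-\mu I)s\|\ge\|s\|/\sqrt m$, while $\|g\|=1/(2\sqrt m)$. Lemma 5.1 applies with $\delta=m^{-1/2}$ and $\kappa=b=1/2$.

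For $T=X$, put $Y=(S-S^{\rm T})/2$. Then $Y$ is skew-symmetric, $\|Y\|\le1$, and $XY-YX=C/2$. Therefore

$$\frac{\|z\|^2}{16m}\le\tfrac14z^{\rm T}Cz=((X-\mu I)z)^{\rm T}Yz\le\|(X-\mu I)z\|\,\|z\|.$$

This is condition (a) with $\beta=1/(16m)$. The same identity for $\hat S$, with $\hat Y=(\hat S-\hat S^{\rm T})/2$, gives

$$\frac{\|s\|^2}{4m}\le(r(\mu,s)-g)^{\rm T}\hat Ys\le\big(\|r(\mu,s)\|+\|\hat Yg\|\big)\|s\|.$$

Here $\|\hat Yg\|=\sqrt5/(16m)\le3/(16m)$, $a=0$, and $\|f\|\le1/8$. Lemma 5.1 applies with $\delta=1/(4m)$, $\kappa=3/4$, and $b=1/2$. ∎

### 5.4. Proofs of the main theorems

*Proof of Theorem 1.2.* For the upper bound in (1.3), choose $\delta>0$ with $\delta/\sqrt2+\delta^2=\varepsilon$. Then

$$\frac1\delta=\frac1{\sqrt2\,\varepsilon}+\frac\delta\varepsilon\le\frac1{\sqrt2\,\varepsilon}+\sqrt2,$$

and Theorem 4.2 gives the bound.

For the lower bound, take $\delta=\sqrt2\,\varepsilon(1+20\varepsilon^{1/4})$ in Proposition 5.2. For small $\varepsilon$,

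$$\frac{\delta(1-15\delta^{1/4})}{\sqrt2}>\varepsilon,\qquad\ln m=\frac\pi{\sqrt2\,\varepsilon}-O(\varepsilon^{-3/4}).$$

Now apply Proposition 5.1(i).

The upper bounds in (1.4) follow from Theorem 4.3 with $k=\Theta(1/\varepsilon)$. The lower bounds follow from Proposition 5.3 and Proposition 5.1(ii), (iii). ∎

*Proof of Theorem 1.1.* Let $\eta_k$ denote the supremum in the theorem. Algorithm 3.1 returns a vector in the Krylov subspace generated by $e_1$. Hence $\eta_k\le\varepsilon$ whenever $k$ is at least the right side of (1.3).

For the Hessenberg matrix $T$ used in the preceding proof, every vector of $\mathcal K_m(T,e_1)$ has last entry zero, and $\eta(T,x)=\eta(T\oplus1,(x,0))$. Hence $\eta_k>\varepsilon$ whenever $k$ is at most the left side of (1.3).

Take $\varepsilon=c/\ln k$ with $c$ fixed. For large $k$, the first condition holds if $c>\pi/\sqrt2$, and the second holds if $0<c<\pi/\sqrt2$. Thus $\eta_k\ln k\to\pi/\sqrt2$. ∎

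## 6. Concluding remarks

The Krylov subspace generated by the axis of the Lorentz cone yields an approximate Lorentz eigenvector for every real matrix, at a rate independent of the order. For $\|A\|\le1$, the worst-case backward error is asymptotic to $\pi/(\sqrt2\ln k)$. The factor $\pi$ comes from the decay of harmonic functions along a thin strip of length two, and the factor $1/\sqrt2$ comes from the aperture of the cone. With the transpose, the optimal error after $N$ products is of order $N^{-1/2}$. With symmetry it is of order $N^{-1}$.

These are worst-case statements about the number of products. We have not analyzed rounding errors or tested the algorithms numerically, and the computed pair need not approximate the smallest Lorentz eigenvalue. Our randomized lower bounds also leave room for better bounds that grow slowly with $n$. The joint dependence on $n$ and $\varepsilon$ for randomized algorithms remains to be determined.
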